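\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\St}{\mathcal S}
\newcommand{\prof}[1]{\boldsymbol{#1}}
\newcommand{\Q}{\prof{Q}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\vis}{\mathsf{vis}}
\newcommand{\Kn}{\mathsf{K}}
\newcommand{\Nx}{\mathsf{X}}
\newcommand{\Ev}{\mathsf{F}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\at}{\mathit{at}}
\newcommand{\val}{\mathit{val}}
\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\logic}{\mathsf{ELTL\text{--}I}}
\newcommand{\Mem}{\textup{\textsc{Membership}}}

\begin{document}

\title{Checking equilibria of influence games\\ by direct evaluation}
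\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the games of influence of Grandi, Lorini and Perrussel, agents reveal or hide their opinions in pursuit of temporal and epistemic goals. We give a short, self-contained proof of their theorem that recognising a Nash equilibrium is in PSPACE. As in the original argument, strategies are state-based and written out in full. Our proof evaluates the goals directly, with no translation into $\LTL$ and no decision procedure for that logic. It gives the stronger bound coNP for every polynomial-time aggregation procedure, and this bound is tight for the unanimous procedure. We also prove directly their companion theorem that model checking the goal language is PSPACE-complete.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%

An agent whose neighbours listen to her can affect what they think by choosing when to speak and when to keep silent. Grandi, Lorini and Perrussel \cite{GLP} turned this observation into a class of infinite games, called games of influence. Opinions spread along a network, each agent controls which of her own opinions can be seen, and each has a goal in a logic $\logic$ that adds knowledge operators to linear temporal logic ($\LTL$).

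Their analysis leads up to the theorem that one can check in polynomial space whether a strategy profile is a Nash equilibrium \cite[Theorem~4]{GLP}. On the way they state that model checking $\logic$ is PSPACE-complete \cite[Theorem~1]{GLP}. Their route to the equilibrium theorem has four stages. Knowledge operators are eliminated by rewriting, strategies are encoded as formulas, the unanimous aggregation procedure is encoded as a formula, and the polynomial-space algorithm for $\LTL$ validity is called for every deviation.

In this work we show that all four stages can be dropped. Once a profile of state-based strategies is fixed, each state has exactly one successor, so the truth conditions of the logic are already an algorithm for evaluating a goal. This algorithm runs in time polynomial in the number of states. A strategy that is written out as a table is long enough to pay for that time. Hence a profitable deviation can be verified in polynomial time, and the problem is in coNP. The argument applies to any polynomial-time aggregation procedure, including the majority rule, which was left out in \cite{GLP}.

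Direct evaluation also repairs the original proofs. The elimination of knowledge, on which both theorems rest in \cite{GLP}, uses a distribution law that is not valid (Example~\ref{ex:distr}). We therefore prove the model checking theorem as well, for the full language. Finally, we show that the coNP bound is tight for the unanimous procedure, and that writing strategies out in full is essential even for the PSPACE bound, unless PSPACE${}={}$NEXP.

\subsection*{Related work and paper outline}

Games of influence descend from iterated boolean games \cite{GHW} and were developed further, with $\LTL$ goals, in \cite{GLNP17,GLNP21}. Our comparisons and statement numbers refer to the 2016 paper \cite{GLP}. We do not revisit its preliminary results on winning and weakly dominant strategies.

The techniques we use are classical, and our contribution is to show that they suffice here. Evaluating a formula by labelling states goes back to Clarke, Emerson and Sistla \cite{CES}, and is standard for knowledge \cite{FHMV}. Markey and Schnoebelen \cite{MS} discuss its use for $\LTL$ on a single path. Schobbens \cite{Schobbens} model checks strategic abilities by guessing a uniform memoryless strategy and then verifying it. In our proof of the model checking theorem, the upper bound is the tableau argument of Sistla and Clarke \cite{SC}, which we reproduce. The lower bound simulates quantifiers by the knowledge of two agents, as Su \emph{et al.} \cite{Su} do in a related setting. The high cost of memoryless strategies in succinctly described systems is studied in general in \cite{HCS,HMMT}.

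Section~\ref{sec:diffusion} recalls the diffusion model. Section~\ref{sec:goals} treats the goal language and its model checking problem. Section~\ref{sec:games} proves the equilibrium theorem, using only Lemmas~\ref{lem:points} and~\ref{lem:eval}, and then gives the lower bounds. Section~\ref{sec:conclusions} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Opinion diffusion}\label{sec:diffusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%

The model is that of \cite{GLP}. Fix a set $\N$ of $n\ge1$ agents and a set $\I$ of $m\ge1$ issues.

\subsection{Information states}

\begin{definition}[state]
A \emph{state} $S$ gives each agent $i$ a private opinion $B_i:\I\to\{0,1\}$ and a visibility function $V_i:\I\to\{0,1\}$. The opinion $B_i(p)$ is \emph{visible} if $V_i(p)=1$, and \emph{hidden} otherwise. We write $\St$ for the set of states and $M=4^{nm}$ for its size.
\end{definition}

\begin{definition}[indistinguishability]
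We write $S\sim_i S'$ if the two states agree on all visibility functions, on all visible opinions, and on $B_i$. The classes of $\sim_i$ are the \emph{information states} of agent $i$.
\end{definition}

\subsection{Actions and state transitions}

The \emph{influence network} is an irreflexive relation $E\subseteq\N\times\N$, and $j$ is an \emph{influencer} of $i$ if $(j,i)\in E$. Each agent has $2m+1$ actions: $\mathsf{reveal}(p)$ and $\mathsf{hide}(p)$ for $p\in\I$, and $\mathsf{skip}$. A \emph{joint action} $\prof a$ selects one action per agent.

\begin{definition}[transition function]
The state $\suc(S,\prof a)$ is obtained in two steps. First, $V_i(p)$ is set to $1$ if $a_i=\mathsf{reveal}(p)$, is set to $0$ if $a_i=\mathsf{hide}(p)$, and is otherwise unchanged. Then all agents update their opinions simultaneously, each applying an \emph{aggregation procedure} $F_i$ to her own opinion and the now visible opinions of her influencers.
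\end{definition}

Under the \emph{unanimous} procedure $F^U$ used in \cite{GLP}, an agent changes her mind on $p$ exactly when at least one influencer shows an opinion on $p$ and all who do so disagree with her. We allow any fixed family $F$ of procedures computable in time polynomial in $n$ and $m$. Unanimity and majority are examples.

\begin{definition}[history]
A \emph{history} is an infinite sequence of states $H=(H_0,H_1,\dots)$ in which each $H_{k+1}$ equals $\suc(H_k,\prof a)$ for some joint action $\prof a$.
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Temporal and epistemic goals}\label{sec:goals}
%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The goal language}

The language of $\logic$ has \emph{epistemic formulas} $\alpha$ and general formulas $\varphi$:
\begin{align*}
\alpha &::= \op(i,p)\mid\vis(i,p)\mid\neg\alpha\mid\alpha\wedge\alpha\mid\Kn_i\alpha,\\
\varphi &::= \alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Nx\varphi\mid\varphi\Un\varphi.
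\end{align*}
We use the usual boolean abbreviations, and write $\Ev\varphi$ for $\top\Un\varphi$.

\begin{definition}[truth conditions]
At time $k$ of a history $H$, the atom $\op(i,p)$ holds if $B_i(p)=1$ in $H_k$, and $\vis(i,p)$ holds if $V_i(p)=1$ in $H_k$. The boolean connectives are classical, and
\begin{itemize}
\item $H,k\models\Kn_i\alpha$ iff $H',k\models\alpha$ for every history $H'$ with $H'_k\sim_i H_k$;
\item $H,k\models\Nx\psi$ iff $H,k+1\models\psi$;
\item $H,k\models\psi\Un\chi$ iff there is $t\ge k$ with $H,t\models\chi$ and $H,s\models\psi$ for $k\le s<t$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:distr}
Suppose that agent $2$ hides $p$ at time $0$. Then $\Kn_1(\op(2,p)\vee\neg\op(2,p))$ is true, while $\Kn_1\op(2,p)$ and $\Kn_1\neg\op(2,p)$ are both false. So $\Kn_i$ does not distribute over disjunctions of propositional formulas, contrary to \cite[Lemma~6(ii)]{GLP}.
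\end{example}

At time $k$, the operator $\Kn_i$ ranges only over states in
\[
R_k=\{H_k : H\text{ is a history}\},
\]
so we keep a clock alongside the state.\footnote{In \cite[Lemma~5]{GLP}, $\Kn_i$ is treated as ranging over all indistinguishable states. Our proofs cover this reading too: put $R_k=\St$ for every $k$. The clock is then superfluous.} A \emph{point} is a pair $(S,k)$ with $0\le k\le M$ and $S\in R_k$. The set $W$ of points has at most $M(M+1)$ elements.

\begin{lemma}\label{lem:points}
We have $R_k=R_M$ for all $k\ge M$. The truth of an epistemic formula at time $k$ of $H$ depends only on the point $(H_k,\min(k,M))$, and on points
\begin{equation}\label{eq:K}
(S,k)\models\Kn_i\alpha\quad\text{iff}\quad (S',k)\models\alpha\text{ for all }S'\in R_k\text{ with }S'\sim_i S.
\end{equation}
\end{lemma}

\begin{proof}
We have $R_0=\St$, and $R_{k+1}$ is the set of successors of states in $R_k$. So $R_0\supseteq R_1\supseteq\cdots$, and the chain is constant as soon as two consecutive terms agree. It can shrink at most $M$ times, which gives the first claim. The rest follows from the truth conditions by induction on the formula.
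\end{proof}

In particular, a joint action $\prof a$ maps each point $(S,k)$ to a point
\[
\prof a(S,k)=\bigl(\suc(S,\prof a),\,\min(k+1,M)\bigr).
\]

\subsection{Model checking}

This subsection is not needed for the equilibrium theorem. The \emph{model checking problem} is not formally defined in \cite{GLP}, and we take its usual form: given $\N,\I,E$, a state $S_0$ and a formula $\varphi$, does $H,0\models\varphi$ hold for every history with $H_0=S_0$? We use two textbook facts. Nondeterministic polynomial space equals PSPACE \cite{Savitch}, and truth of quantified boolean formulas is PSPACE-complete \cite{SM}.

\begin{theorem}\label{thm:mc}
For every polynomial-time $F$, model checking $\logic$ is PSPACE-complete.
\end{theorem}

\begin{proof}
\emph{Membership.} We can test whether $S\in R_k$ in polynomial space, by guessing a run of $k\le M$ steps one state at a time. So we can evaluate an epistemic formula $\alpha$ at a point in polynomial space by applying \eqref{eq:K} recursively. The recursion has depth at most $|\alpha|$, and a point takes $O(nm)$ bits.

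Consider the following finite graph. A node is a pair $(x,T)$, where $x$ is a point and $T$ is a set of subformulas of $\varphi$ that respects $\neg$ and $\wedge$, and contains an epistemic subformula exactly when it is true at $x$. There is an edge from $(x,T)$ to $(x',T')$ if $x'=\prof a(x)$ for some $\prof a$ and, for all subformulas of the forms shown,
\begin{align}
\Nx\psi\in T&\quad\text{iff}\quad\psi\in T',\notag\\
\psi\Un\chi\in T&\quad\text{iff}\quad\chi\in T\text{ or }(\psi\in T\text{ and }\psi\Un\chi\in T').\label{eq:unfold}
\end{align}
A node \emph{discharges} $\psi\Un\chi$ if $\chi\in T$ or $\psi\Un\chi\notin T$. An infinite path is \emph{fair} if it discharges every until-subformula infinitely often.

Labelling the points of a history with the true subformulas gives a fair path. Conversely, a fair path $(x_k,T_k)_{k\ge0}$ with $x_0=(S_0,0)$ traces a history, and $T_k$ is the set of subformulas true at time $k$. This follows by induction on subformulas, where only $\psi\Un\chi$ needs an argument. If it is true at $k$, then \eqref{eq:unfold}, applied backwards from the witnessing time, puts it in $T_k$. If it is in $T_k$, then \eqref{eq:unfold} keeps both it and $\psi$ in $T_k,T_{k+1},\dots$ until $\chi$ appears, and fairness ensures that $\chi$ does appear.

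As the graph is finite, $\varphi$ therefore fails on some history from $S_0$ exactly when a node $((S_0,0),T)$ with $\varphi\notin T$ can reach a nonempty closed walk that discharges every until-subformula. Guess the path and the walk node by node. It suffices to store the current node, the first node of the closed walk, and the subformulas discharged since then. This takes polynomial space, and PSPACE is closed under complement.

\emph{Hardness.} Let $\Phi$ be a closed prenex formula with matrix $\theta$ that quantifies $y_1,\dots,y_m$ in this order. Take two agents, issues $p_1,\dots,p_m$, the empty network, and a state $S_0$ in which everything is hidden. Put $h(t)=1+(t\bmod 2)$ and $\varepsilon_t=\bigwedge_{r\le t}(\op(1,p_r)\leftrightarrow\op(2,p_r))$. Let $\alpha_m$ be $\theta$ with each $y_r$ replaced by $\op(h(m),p_r)$, and for $0\le t<m$ let
\[
\alpha_t=\begin{cases}
\Kn_{h(t)}(\varepsilon_t\to\alpha_{t+1})&\text{if $y_{t+1}$ is universal,}\\
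\neg\Kn_{h(t)}\neg(\varepsilon_t\wedge\alpha_{t+1})&\text{if $y_{t+1}$ is existential.}
\end{cases}
\]
At time $0$ with everything hidden, $\Kn_{h(t)}$ fixes the opinions of agent $h(t)$ and lets those of agent $h(t+1)$ vary freely. The guard $\varepsilon_t$ copies the first $t$ values and leaves the next one free. By downward induction, $\alpha_t$ holds at such a point iff $\Phi$ without its first $t$ quantifiers is true under $y_r=B_{h(t)}(p_r)$, $r\le t$. So $\alpha_0$, which is computable in polynomial time, holds at $(S_0,0)$ iff $\Phi$ is true.
\end{proof}

Other forms of the problem are covered as well. If the histories to be checked are the paths of a finite state-labelled graph in the input, add a vertex of that graph to each node. The lower bound inspects only time $0$, so it holds even for a single given history.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Games of influence}\label{sec:games}
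%%%%%%%%%%%%%%%%%%%%%%%%%%

An \emph{influence game} consists of $\N$, $\I$, $E$, the procedures $F$, an initial state $S_0$, and an $\logic$ goal $\gamma_i$ for each agent $i$.

\subsection{Strategies and solution concepts}

\begin{definition}[strategy]
A \emph{strategy} $Q_i$ of agent $i$ is a map from states to actions that is constant on each of her information states. A profile $\Q=(Q_1,\dots,Q_n)$ and a state $S$ induce the history $H_{S,\Q}$ with $H_0=S$ and $H_{k+1}=\suc(H_k,\Q(H_k))$.
\end{definition}

Agents judge a profile by its worst outcome over the initial states they consider possible. Let us say that $\Q$ \emph{secures} the goal of $i$ if $H_{S,\Q},0\models\gamma_i$ for all $S\sim_i S_0$. The best-response condition of \cite[Definition~17]{GLP} then gives the following.

\begin{definition}[Nash equilibrium]
A strategy $Q_i'$ is a \emph{profitable deviation} from $\Q$ if $(Q_i',\Q_{-i})$ secures the goal of $i$ and $\Q$ does not. A \emph{Nash equilibrium} is a profile from which no agent has a profitable deviation.
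\end{definition}

\begin{example}
Take the consensus game of \cite{GLP}, with a complete network, the procedure $F^U$, and goals $\gamma_i=\Ev\Nx\bigwedge_{j\ne i}\op(j,p)$. Let each agent reveal $p$ when she believes it and hide it otherwise. If somebody believes $p$ initially, everybody does after one step. If nobody does, nobody ever will, whatever is played. So this profile is a Nash equilibrium.
\end{example}

\subsection{Computational complexity}

The problem $\Mem(F)$ asks, given an influence game and a profile $\Q$, whether $\Q$ is a Nash equilibrium. Strategies are given as tables, with one entry for each information state (or for each state). Every agent can distinguish the $2^{nm}$ visibility profiles, so a table has at least $\sqrt M$ entries. Hence
\begin{equation}\label{eq:size}
M\text{ is polynomial in the length of the input.}
\end{equation}
This is no restriction relative to \cite{GLP}. The proof there encodes a strategy by a conjunction over all states, and requires that every strategy fit in space polynomial in the input. An agent has at least $2^{\sqrt M}$ strategies, so that requirement implies \eqref{eq:size} under any encoding.

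\begin{lemma}\label{lem:eval}
Whether $\Q$ secures the goal of $i$ can be decided in time polynomial in $M$ and the size of the game.
\end{lemma}

\begin{proof}
There are $(2m+1)^n\le M$ joint actions, so we can compute $R_0,\dots,R_M$ in turn, and hence $W$. Define $f:W\to W$ by
\[
f(S,k)=\bigl(\suc(S,\Q(S)),\,\min(k+1,M)\bigr).
\]
Write $x\models_{\Q}\varphi$ if $\varphi$ holds at the start of the sequence of points $x,f(x),f^2(x),\dots$. By Lemma~\ref{lem:points}, $H_{S,\Q},0\models\varphi$ iff $(S,0)\models_{\Q}\varphi$. Every point of such a sequence already occurs among its first $|W|$ terms, so
\begin{align*}
x\models_{\Q}\Nx\psi&\quad\text{iff}\quad f(x)\models_{\Q}\psi,\\
x\models_{\Q}\psi\Un\chi&\quad\text{iff}\quad\text{for some }t<|W|,\ f^t(x)\models_{\Q}\chi\text{ and }f^s(x)\models_{\Q}\psi\text{ for all }s<t.
\end{align*}
Now fill in a table of truth values, with a column for each point and a row for each subformula of $\gamma_i$, shortest first. Atoms are read off the state. Every other entry is obtained from $O(|W|)$ entries in earlier rows, by a boolean operation, by \eqref{eq:K}, or by one of the two clauses above. Finally, check that $\gamma_i$ is true at every $(S,0)$ with $S\sim_i S_0$.
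\end{proof}

\begin{theorem}\label{thm:nash}
For every polynomial-time $F$, and with strategies given as tables, $\Mem(F)$ is in coNP. In particular, $\Mem(F^U)$ is in PSPACE.
\end{theorem}

\begin{proof}
To certify that $\Q$ is not an equilibrium, give an agent $i$ and the table of a profitable deviation $Q_i'$. To verify the certificate, apply Lemma~\ref{lem:eval} to $\Q$ and to $(Q_i',\Q_{-i})$. By \eqref{eq:size}, both the length of the certificate and the running time are polynomial.
\end{proof}

\subsection{Lower bounds}

The proof of the equilibrium theorem is now complete. We add that its bound is tight and that the convention on strategies is needed. For the latter we use the following NEXP-complete problem \cite[Proposition~4.2]{BFL}. The input is a boolean formula $\theta(w,z_1,z_2,z_3,t_1,t_2,t_3)$, where $w$ is a block of variables, each $z_j$ is a block of $s$ variables, and each $t_j$ is a single variable. The question is whether some $g:\{0,1\}^s\to\{0,1\}$ makes $\theta(w,z_1,z_2,z_3,g(z_1),g(z_2),g(z_3))$ true for all $w,z_1,z_2,z_3$.

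\begin{proposition}\label{prop:hard}
Already for two agents and goals without $\Kn_i$:
\begin{enumerate}
\item[(i)] $\Mem(F^U)$, with strategies given as tables, is coNP-hard;
\item[(ii)] given only a game with procedure $F^U$, it is coNEXP-hard to decide whether the profile in which everybody always skips is a Nash equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $E=\emptyset$, so that opinions never change. Let everything be hidden in $S_0$, let both agents always skip in $\Q$, and let $\gamma_2=\top$. The issues include $p_1,\dots,p_s$ and $q$. Call $(V_1(p_1),\dots,V_1(p_s))$ the \emph{address}. For $z\in\{0,1\}^s$, let $\at(z)$ be the conjunction of literals saying that the address is $z$, and put
\[
\val(z)=\Ev\bigl(\at(z)\wedge\vis(1,q)\wedge\Nx\neg\at(z)\bigr).
\]
Agent $2$ reveals nothing, so a strategy of agent $1$ produces the same visibility functions from all $S\sim_1S_0$. It thus defines a function $g$, where $g(z)$ is the truth value of $\val(z)$.

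Conversely, every $g$ is defined by a strategy that visits all addresses. Order the addresses cyclically so that neighbours differ in one bit (a Gray code). At address $z$, flip $V_1(q)$ if it differs from $g(z)$, and otherwise move to the next address.

Take $\gamma_1=\Ev\,\vis(1,p_1)\wedge\theta^*$, with $\theta^*$ as below. The first conjunct fails under $\Q$ and holds under each of the strategies just described.

(i) Given a propositional formula $\theta$ with $\ell\ge1$ variables, take $s=\lceil\log_2(\ell+1)\rceil$ and name the variables by distinct addresses. Obtain $\theta^*$ by replacing variable $z$ with $\val(z)$. A profitable deviation exists iff $\theta$ is satisfiable. The tables of $\Q$ have polynomial size, since $M=16^{s+1}=O(\ell^4)$.

(ii) Given an instance $\theta$ of the problem above, add an issue for each variable $y$ in $w,z_1,z_2,z_3$. Obtain $\theta^*$ by replacing $y$ with $\op(2,y)$ and $t_j$ with $\val(z_j)$, where now $\at(z_j)=\bigwedge_{r\le s}(\vis(1,p_r)\leftrightarrow\op(2,z_{j,r}))$. As $S$ ranges over the states with $S\sim_1S_0$, the opinions of agent $2$ run through all values of $w,z_1,z_2,z_3$. So a profitable deviation exists iff a suitable $g$ does.
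\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and future work}\label{sec:conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%

We proved both complexity theorems of \cite{GLP} directly from the truth conditions. With strategies given as tables, $\Mem(F^U)$ turns out to be coNP-complete, so the PSPACE-completeness conjectured in \cite{GLP} would imply NP${}={}$PSPACE. By Proposition~\ref{prop:hard}(ii), the PSPACE bound does not extend to succinctly described profiles with arbitrary state-based deviations, unless PSPACE${}={}$NEXP.

Our lower bounds use an empty network and goals that mention visibility or knowledge. It would be interesting to know which networks make equilibrium checking tractable when the goals mention only opinions.

\end{document}
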